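# Optimal Worst-Source Quantization and Codebook Stability under Random Deletions

Claude

*Autonomous unpublished manuscript*

## Abstract

A compressor that quantizes the type of a file can keep its codebook after an edit if the quantized type does not change. Luo, Gabrys, and Farnoud bounded the probability of a change for two lattice quantizers, ELQ and KLQ, on average over a uniformly random source. We determine the best asymptotic guarantee that holds for every source.

Fix the alphabet size $m$, draw $L$ i.i.d. symbols, and delete $n$ of them at random, where $n\to\infty$ and $n/L\to0$. Among deterministic quantizers with worst-case KL distortion at most $r+o(1)$ nats, the least worst-source probability of a change is
$$
(\mu_s+o(1))\sqrt{\frac{n}{\pi L}},\qquad s=\lceil me^{-r}\rceil ,
$$
where $\mu_s$ is the expected maximum of $s$ independent standard Gaussians. This constant is at most $\sqrt{2\ln m}$, while ELQ and KLQ have constant $\Omega(m)$ for every fixed choice of their parameters. For each $r>0$, a quantizer using $O(m)$ real operations has constant $O(\sqrt{\ln m})$. The same formula governs prefix codes chosen within $r+o(1)$ bits per symbol of the Huffman length. There, $s=m$ when $m\ge3$ and $r$ is small enough, and $s$ is within one of $\lceil m2^{-r}\rceil$ for integer $r$.

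## 1 Introduction

When a file is edited and compressed again, its code is rebuilt from the new symbol counts. A new code can alter the encoding of the whole file, which makes synchronization expensive. Smooth compression [2] aims to prevent this. Earlier approaches make the Huffman construction less sensitive [3] or quantize the type before building the code [4].

Luo, Gabrys, and Farnoud [1] analyzed two quantizers on Reznik's biased types [5]: the Euclidean Lattice Quantizer (ELQ) and the KL Quantizer (KLQ). For a fixed quantizer, their finite-type theorem shows that deleting $n$ of $L$ symbols changes the representative with probability $O(n/L)$. This probability is averaged over a uniform prior on the source, and the bound holds because few sources lie near a cell boundary. A particular user's source may lie exactly where many cells meet. We ask how stable a quantizer can be at its worst source.

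The number of cells that must meet is studied in learning theory as list replicability. Chase, Moran, and Yehudayoff [6] showed that its reciprocal is the best probability with which a learner can return one fixed output. Dixon et al. [7] showed that accurate estimation of $d$ coin biases needs lists of size $d+1$, and Chen et al. [9] studied the sample cost of such lists. Blondal et al. [8] related list size to covering dimension. These works concern independent runs of an algorithm, whereas a file and its edited version share almost all of their symbols.

In this paper, the alphabet is fixed, $n\to\infty$, and $n/L\to0$. As in [1], the output is a deterministic function of the type. We show that the optimal worst-source probability of a change is $(\mu_s+o(1))\sqrt{n/(\pi L)}$, where $s$ is the number of cells forced to meet at the allowed loss (Theorems 9 and 13). The lower bound places no restriction on the number or shape of the cells. We compute $s$ exactly for KL distortion (Theorem 5) and bound it for prefix codes (Theorem 6). We then give a linear-time quantizer (Theorem 14) and find hard sources for ELQ, KLQ, and Huffman coding (Proposition 15). Table 1 collects the constants.

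**Table 1.** Worst-source probability of a change, divided by $\sqrt{n/(\pi L)}$, as $L\to\infty$.

| Method | Setting | Constant |
|---|---|---|
| ELQ, KLQ [1] | any fixed parameters, $m\ge3$ | $\ge\lfloor (m-1)/2\rfloor/\sqrt\pi$ |
| Huffman code | $m=3\cdot2^j$ | $\ge m/(3\sqrt\pi)$ |
| Shifted-grid quantizer | any KL distortion $r>0$ | $\le5\sqrt{\ln m}+3$ |
| Optimal quantizer | KL distortion $r+o(1)$ | $\mu_{\lceil me^{-r}\rceil}$ |
| Optimal choice of prefix code | small excess length, $m\ge3$ | $\mu_m$ |

The lower bound finds a hard source by a fixed-point argument, following the strategy of [6]. It then applies the Gaussian multi-bubble theorem [10], through an identity used by Novaga and Song [11]. The passage from deletions to perimeter adapts a compactness argument of Esedoḡlu and Otto [12]. The matching construction bends the cells until, measured against the sampling noise, they meet at nearly equal angles everywhere.

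## 2 Preliminaries

Let $m\ge2$. Write $\Delta$ for the probability simplex in $\mathbb R^m$, $\Delta^\circ$ for its interior, and $p_u=\mathbf 1/m$.

A *rule* is a map $\phi$ from $\Delta$ to a finite set of outputs. We describe an output by a cost vector $y\in[0,\infty]^m$. Its *loss* at $p$ is
$$
d(p,y)=\langle p,y\rangle-h(p),
$$
with $0\cdot\infty=0$, and $d(\phi)=\sup_p d(p,\phi(p))$. We treat two cases, and $h$ is continuous in both.

- **Quantizers.** A codeword $q\in\Delta$ has $y_i=\ln(1/q_i)$, and $h$ is the entropy in nats. The loss is $D(p\|q)$.
- **Prefix codes.** Here $y$ is the length vector of a complete binary prefix code on all $m$ symbols, and $h(p)$ is the Huffman length. The loss is the excess length in bits per symbol.

The length vector determines the canonical codebook. Incomplete codes give no advantage, since shortening them by a fixed procedure increases neither the loss nor the probability of a change.

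Let $p$ be the type of $L$ i.i.d. symbols with law $\theta\in\Delta$. Let $p'$ be the type after deleting $n$ uniformly random positions. **Throughout, $m$ is fixed, $n=n(L)\to\infty$, and $n/L\to0$.** Put $M=L-n$, and define
$$
U(\phi,\theta)=\Pr[\phi(p)\ne\phi(p')],\qquad 
c_L(\phi)=\sqrt{\pi L/n}\;\sup_{\theta\in\Delta}U(\phi,\theta).
$$
Averaging $1-U$ over uniform $\theta$ gives the deletion stability of [1].

Let $\gamma$ be the standard Gaussian measure, let $g_1,g_2,\dots$ be independent standard Gaussians, and set $\mu_s=\mathbb E\max_{j\le s}g_j\le\sqrt{2\ln s}$. The *perimeter* $\operatorname{Per}(\Omega)$ of a finite partition $\Omega$ of Euclidean space is half the sum of the Gaussian-weighted areas of the reduced boundaries of its cells. For $a\in\mathbb R^N$, let $\Omega^a$ partition $\mathbb R^N$ according to the largest coordinate of $x+a$.

**Theorem 1** (Milman and Neeman [10])**.** *If $\Omega$ has $N\ge2$ cells of positive measure, then some $\Omega^a$ has the same cell measures and satisfies $\operatorname{Per}(\Omega^a)\le\operatorname{Per}(\Omega)$.*

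The theorem is stated in [10] for dimension at least $N-1$. Adding unused coordinates removes this restriction.

**Lemma 2.** *(a) For every $a\in\mathbb R^N$, $\sqrt2\operatorname{Per}(\Omega^a)\le\mu_N$.*

*(b) If $s\ge2$ is an integer and every cell of $\Omega$ has measure at most $1/s$, then $\sqrt2\operatorname{Per}(\Omega)\ge\mu_s$.*

*Proof.* Let $I=\arg\max_j(g_j+a_j)$. The inward normals of cell $i$ are $(e_i-e_j)/\sqrt2$. As in [11, Lemma 2], integration by parts on each cell gives
$$
\mathbb E g_I=\sqrt2\operatorname{Per}(\Omega^a). \tag{1}
$$
This proves (a).

For (b), let $v$ be the vector of positive cell measures and take $a$ from Theorem 1. The vector $sv$ lies in $[0,1]^N$ and has sum $s$. It is therefore the expected indicator of a random $s$-element set $R$, which we take independent of the $g_j$. The index $I'=\arg\max_{j\in R}g_j$ has law $v$, as does $I$. Taking expectations in $g_I+a_I\ge g_{I'}+a_{I'}$ gives $\mathbb Eg_I\ge\mathbb Eg_{I'}=\mu_s$. ∎

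## 3 Covers

**Definition 3.** An *$(s,r)$-cover* is a finite cover of $\Delta$ by relatively open sets $O_j$, with outputs $y_j\in\mathbb R^m$, such that no point lies in more than $s$ sets and $d(p,y_j)\le r$ on $O_j$. For $r\ge0$, let $s(r)$ be the least $s$ for which an $(s,r+\eta)$-cover exists for every $\eta>0$. We write $s_{\rm KL}$ for quantizers and $s_{\rm cb}$ for prefix codes.

Given an $(s,r)$-cover, take a subordinate partition of unity $(\psi_j)$ and put $z(p)=\sum_j\psi_j(p)y_j$. Then $z$ is continuous and
$$
\langle p,z(p)\rangle\le h(p)+r. \tag{2}
$$
Its image lies in a finite union $Q$ of polytopes of dimension at most $s-1$. The next lemma exploits this dimension bound; see [14] for related results on maps from a simplex to low-dimensional spaces.

**Lemma 4.** *Some $p\in\Delta$ with at most $s$ nonzero entries satisfies $\max_i z_i(p)\le h(p)+r$.*

*Proof.* Triangulate $Q$ with $\ell_\infty$ mesh at most $\epsilon$. Send each vertex $v$ to $e_i$, where $v_i$ is a largest coordinate of $v$, and extend linearly to $b:Q\to\Delta$. By Brouwer's theorem, $p=b(z(p))$ for some $p$. This $p$ has at most $s$ nonzero entries. Each index $i$ in its support satisfies $z_i(p)\ge\max_l z_l(p)-2\epsilon$. Apply (2), let $\epsilon\to0$, and take a convergent subsequence. ∎

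### 3.1 KL distortion

**Theorem 5.** *For every $r\ge0$, $s_{\rm KL}(r)=\lceil me^{-r}\rceil$.*

*Proof.* Consider an $(s,r)$-cover. Convexity gives $\sum_ie^{-z_i(p)}\le1$, so $\max_iz_i(p)\ge\ln m$. The point in Lemma 4 has entropy at most $\ln s$. Hence $r\ge\ln(m/s)$.

Conversely, let $1\le s\le m$. We use a soft-thresholding map like the one used for $\ell_p$ balls in [13]. Let $t$ be the $s$th largest coordinate of $p$, and set
$$
\Psi_i(p)=(p_i-t)_++\frac1m\sum_l\min(p_l,t).
$$
The map $\Psi:\Delta\to\Delta$ is continuous, and
$$
\Psi_i(p)\ge(p_i-t)_++st/m\ge(s/m)p_i .
$$
At most $s-1$ coordinates exceed $t$. So the image lies in the union of the simplices spanned by $p_u$ and $s-1$ vertices of $\Delta$.

Triangulate this union with $\ell_\infty$ mesh at most $\epsilon$, and pull back the open stars of the vertices. No point lies in more than $s$ of the resulting sets. Give the set of vertex $v$ the codeword $q=(v+\epsilon\mathbf 1)/(1+m\epsilon)$. On this set, $p_i/q_i\le(m/s)(1+m\epsilon)$ for all $i$. Thus $D(p\|q)\le\ln(m/s)+m\epsilon$. ∎

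### 3.2 Excess length

**Theorem 6.** *For every integer $r\ge0$,*
$$
\lceil m2^{-r}\rceil-1\le s_{\rm cb}(r)\le\lceil m2^{-r}\rceil .
$$
*If $m\ge3$, there is $r_0(m)>0$ such that $s_{\rm cb}(r)=m$ for all $0\le r<r_0(m)$.*

*Proof. Step 1 (upper bound).* Split the alphabet into $s=\lceil m2^{-r}\rceil$ groups of size at most $2^r$. Encode the group by a Huffman code and its member by $r$ further bits. The Huffman length of the group distribution is at most $h(p)$, because each group could use the shortest codeword of its members.

The group distribution ranges over a simplex of dimension $s-1$. Pull back the open stars of a fine triangulation, using on each star the Huffman code of its vertex. This gives an $(s,r+\eta)$-cover.

*Step 2 (lower bound).* Put $\lambda(x)=j+2-2^{j+1}/x$ for $2^j\le x\le2^{j+1}$, $j\in\mathbb Z$. This function is strictly increasing and satisfies $\lambda(2x)=\lambda(x)+1$. At a positive integer $x$, it is the Huffman length of $x$ equiprobable symbols. Hence
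$$
\max_iz_i(p)\ge\langle p_u,z(p)\rangle\ge\lambda(m).
$$
If $p$ has at most $s$ nonzero entries, then $h(p)\le\lambda(s+1)$. To see this, assign its support at random to distinct leaves of an optimal tree for $s+1$ equiprobable symbols, and put all other symbols below an unused leaf. Lemma 4 with $s=s_{\rm cb}(r)$ now gives $\lambda(s+1)\ge\lambda(m)-r=\lambda(m2^{-r})$.

*Step 3 (small $r$).* We first find $\theta\in\Delta^\circ$ whose optimal length vectors have a convex hull $C$ of dimension $m-1$.

If $2^j<m<2^{j+1}$, take $\theta=p_u$. The optimal vectors are those with $2^{j+1}-m$ entries equal to $j$ and the rest equal to $j+1$.

If $m=2^j\ge4$, take $\theta\propto(2,1,\dots,1)$. Sum the integer inequalities $t+2^{1-t}\ge2$ and $2t+2^{1-t}\ge2$ at $t=y_i-j$, using the second for $i=1$. Kraft's equality then shows that $j\mathbf 1$ is optimal. So is every $j\mathbf 1-e_1+e_a+e_b$ with $2\le a<b\le m$.

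In both cases, $C$ contains a ball of some radius $2\rho>0$ about a point $z_0$ in the hyperplane $z_0+\theta^\perp$.

For $x\in\theta^\perp$ with $|x|\le\epsilon$, put $p(x)=(\theta-x)/(1-\langle\mathbf 1,x\rangle)$. There are finitely many length vectors. So if $\epsilon$ and then $r$ are small enough, every output with loss at most $r$ at $p(x)$ lies in $C$. For an $(s,r)$-cover, we then have $z(p(x))\in C$, and (2) gives
$$
\langle x,z(p(x))\rangle\ge\max_{v\in C}\langle x,v\rangle-2r\ge\langle x,z_0\rangle+2\rho|x|-2r .
$$
Assume $2r<\rho\epsilon$, and let $v\in C$ be within $\rho$ of $z_0$. The vector field $x\mapsto z(p(x))-v$ points strictly outward on $|x|=\epsilon$, so it has a zero by Brouwer's theorem. The image of $z$ therefore contains an $(m-1)$-dimensional ball, which forces $s\ge m$. Step 1 gives $s_{\rm cb}(0)\le m$. ∎

## 4 Lower Bound for Every Rule

### 4.1 From deletions to perimeter

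Let $\theta_L\to\theta\in\Delta^\circ$. We identify a type of known length with its first $m-1$ counts. Let $\bar\theta_L$ and $B_L^2$ be the mean and covariance of these counts for one symbol, with $B_L$ positive definite. For a rule $\phi_L$ and $x\in\mathbb R^{m-1}$, let $u_L(x)$ be the output on the length-$M$ type with counts
$$
\lfloor M\bar\theta_L+\sqrt M B_Lx\rfloor .
$$
If these counts are not valid, $u_L(x)$ is any fixed output.

**Lemma 7.** *Suppose that the rules $\phi_L$ take values in a fixed set $\{1,\dots,N\}$ and that $\sqrt{\pi L/n}\,U(\phi_L,\theta_L)\to c<\infty$ along a subsequence. Along a further subsequence, $u_L$ converges in $\gamma$-measure. The level sets of the limit form a partition $\Omega$ with*
$$
\gamma(\Omega_j)=\lim\Pr[\phi_L(p')=j],\qquad \sqrt2\operatorname{Per}(\Omega)\le c .
$$

The proof is in Appendix A.

### 4.2 A hard source

**Lemma 8.** *Let $\limsup d(\phi_L)\le r$ and $s=s(r)\ge2$. There is $\eta>0$ such that, for all large $L$, some source $\theta_L$ with all entries at least $\eta/m$ gives every value of $\phi_L(p')$ probability at most $1/s$.*

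*Proof.* Choose $\eta_0>0$ so that no $(s-1,r+\eta_0)$-cover exists. For $x\in\Delta$, put $\theta(x)=(1-\eta)x+\eta p_u$. For each output $y$, define
$$
O_y=\{x:\Pr\nolimits_{\theta(x)}[\phi_L(p')=y]>1/s\}.
$$
These sets are open, and no point lies in more than $s-1$ of them.

For large $L$, Chebyshev's inequality gives $\Pr[\|p'-\theta(x)\|_\infty\ge\eta/m]<1/s$, uniformly in $x$. So if $x\in O_y$, some type $v$ has $\phi_L(v)=y$ and $v_i>(1-\eta)x_i$ for all $i$. In particular, $y$ is finite and $\|v-x\|_1\le2\eta$. Since $y\ge0$, for large $L$ we have
$$
d(x,y)\le\frac{\langle v,y\rangle}{1-\eta}-h(x)\le\frac{h(v)+r+\eta}{1-\eta}-h(x).
$$
By uniform continuity of $h$, this is at most $r+\eta_0$ when $\eta$ is small enough. Hence the sets $O_y$ cannot cover $\Delta$. Take $\theta_L=\theta(x)$ for an uncovered $x$. ∎

**Theorem 9** (Lower bound)**.** *For either loss and any $r\ge0$, every sequence of rules with $\limsup d(\phi_L)\le r$ satisfies*
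$$
\liminf_{L\to\infty}c_L(\phi_L)\ge\mu_{s(r)} .
$$

*Proof.* Since $\mu_1=0$, assume that $s=s(r)\ge2$ and that the lower limit is finite. Take $\theta_L$ from Lemma 8. Repeatedly merge two outputs whose probabilities sum to at most $1/s$. Merging cannot increase $U$. At the end, at most one class has probability at most $1/(2s)$, so there are at most $2s$ classes.

Pass to a subsequence that attains the lower limit and on which $\theta_L$ and the normalized $U$ converge. Lemma 7 gives a partition whose cells have measure at most $1/s$. Lemma 2(b) completes the proof. ∎

## 5 Matching Construction

### 5.1 Score rules

Let $\Sigma(p)=\operatorname{diag}(p)-pp^{\mathsf T}$ be the covariance of one symbol.

**Definition 10.** A *score system* is a finite family of smooth functions $f_j:\mathbb R^m\to\mathbb R$. Let $J(p)$ be the set of indices maximizing $f_j(p)$. The *index rule* outputs the least element of $J(p)$.

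For an index set $J$, let $E_J$ be the zero-sum subspace of $\mathbb R^J$, and let $F_J$ be the orthogonal projection of $(f_j)_{j\in J}$ onto $E_J$. Define the operator
$$
G_J(p)=\nabla F_J(p)\,\Sigma(p)\,\nabla F_J(p)^{\mathsf T}\quad\text{on }E_J .
$$
Let $\kappa(p)$ be the condition number of $G_{J(p)}(p)$, with $\kappa(p)=1$ if $|J(p)|=1$ and $\kappa(p)=\infty$ if the operator is singular. The system is *nondegenerate* if $\kappa$ is finite on $\Delta$.

We use two observations.

First, the range of $\Sigma(p)$ is the tangent space of the open face of $\Delta$ containing $p$. By Sard's theorem, applied to each $F_J$ on each face, adding almost any constants to the scores makes the system nondegenerate.

Second, if $J'\subset J$, then $G_{J'}$ is the compression of $G_J$ to $E_{J'}$, so its condition number is no larger. Since $J(v)\subseteq J(p)$ for $v$ near $p$, the function $\kappa$ is upper semicontinuous.

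For $G$ positive definite on $E_J$, partition $E_J$ by the largest coordinate of $a+G^{1/2}x$. The perimeter of this partition is
$$
\operatorname{Per}(a,G)=\sum_{i<j}\sqrt{\langle\nu_{ij},G\nu_{ij}\rangle}\int_{\Gamma_{ij}}\gamma_G(w-a)\,dw. \tag{3}
$$
Here $\gamma_G$ is the density of $N(0,G)$, $\nu_{ij}=(e_i-e_j)/\sqrt2$, and $\Gamma_{ij}=\{w\in E_J:w_i=w_j=\max_l w_l\}$ is the wall between cells $i$ and $j$. Put $\operatorname{Per}^*(G)=\sup_a\operatorname{Per}(a,G)$, with value $0$ when $|J|=1$.

Rescaling $G$ does not change $\operatorname{Per}^*$. If $G\preceq G'\preceq\kappa G$, then comparing densities in (3) gives $\operatorname{Per}^*(G)\le\kappa^{|J|/2}\operatorname{Per}^*(G')$. So $\operatorname{Per}^*$ is continuous. If $G$ has condition number $\kappa$, Lemma 2(a) also gives
$$
\sqrt2\operatorname{Per}^*(G)\le\kappa^{|J|/2}\mu_{|J|}. \tag{4}
$$

**Lemma 11.** *The index rule of a nondegenerate score system satisfies*
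$$
\limsup_{L\to\infty}c_L\le\sqrt2\,\sup_{p\in\Delta}\operatorname{Per}^*\bigl(G_{J(p)}(p)\bigr).
$$

Appendix B gives the proof, which includes sources on the boundary of $\Delta$.

### 5.2 Equalizing the angles

By (4), it is enough to bring $\kappa$ close to $1$ everywhere without increasing the number of cells that meet.

**Lemma 12.** *For every $(s,r)$-cover $(O_j)$ and every $\epsilon>0$, there is a score system such that, on $\Delta$, $\kappa<1+\epsilon$ and $j\in J(p)$ implies $p\in O_j$.*

*Proof.* Choose smooth $f_j\ge0$ that vanish on $\Delta\setminus O_j$ and satisfy $\max_jf_j\ge1$ on $\Delta$. Our changes to each score will total less than $1/2$. The required implication, and hence $|J(p)|\le s$, will therefore always hold. Begin by adding small constants to make the system nondegenerate.

We treat $t=s,s-1,\dots,2$ in turn. Assume that the system is nondegenerate and that $\kappa(p)<1+\epsilon$ whenever $|J(p)|>t$.

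*Step 1 (isolate the bad junctions).* For $|J|=t$, let
$$
A_J=\{p\in\Delta:J(p)=J,\ \kappa(p)\ge1+\epsilon\}.
$$
A limit point of $A_J$ has $J(p)\supseteq J$ and $\kappa(p)\ge1+\epsilon$, so the assumption forces $J(p)=J$. Thus the sets $A_J$ are compact and disjoint.

Choose disjoint bounded open neighborhoods $N_J\subset\mathbb R^m$ of these sets. We may assume that on the closure of $N_J$, the operator $G_J$ is positive definite and all scores in $J$ strictly exceed all other scores. We work in each $N_J$ separately and write $F=F_J$, $G=G_J$.

*Step 2 (change the scores).* Let $\chi$ be a smooth $[0,1]$-valued function, compactly supported in $N_J$ and equal to $1$ on $A_J$. For $\xi>0$, choose a smooth $\psi:[0,\infty)\to[0,1]$ such that
$$
\psi=1\text{ near }0,\qquad\psi=0\text{ on }[\xi,\infty),\qquad|x\psi'(x)|\le\xi .
$$
A cutoff that varies slowly in $\ln x$ has these properties. Set
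$$
\omega=\chi\,\psi(|F|),\qquad\tilde F=G^{-\omega/2}F,
$$
and add $(\tilde F-F)_j$ to $f_j$ for each $j\in J$. The new scores are smooth and project to $\tilde F$. We have
$$
\tilde F-F=O(\xi),\qquad\nabla\tilde F=G^{-\omega/2}\nabla F+O(\xi),
$$
with constants independent of $\xi$. Indeed, the omitted derivative term vanishes where $|F|>\xi$, and elsewhere it is $O\bigl(|F|+|F|\,|\psi'(|F|)|\bigr)$. It also vanishes where $F=0$.

*Step 3 (check the junctions).* Take $\xi$ small. All maximizers in $N_J$ still belong to $J$. The new operator $G^{1-\omega}+O(\xi)$ is positive definite, as are its compressions, so the system remains nondegenerate.

The points of $N_J\cap\Delta$ with at least $t$ maximizers are the zeros of $\tilde F$, which are exactly the zeros of $F$. At such a point the new operator is $G^{1-\chi}$, with condition number $\kappa^{1-\chi}$. This equals $1$ on $A_J$. At the other zeros it is at most $\kappa<1+\epsilon$. Nothing changes outside the neighborhoods, so the assumption now holds for $t-1$. ∎

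**Theorem 13** (Achievability)**.** *For either loss, any $r\ge0$, and any $\epsilon>0$, there is a rule $\phi$, independent of $L$ and $n$, with*
$$
d(\phi)\le r+\epsilon,\qquad\limsup_{L\to\infty}c_L(\phi)\le\mu_{s(r)}+\epsilon .
$$
*Consequently, some sequence with $\limsup d(\phi_L)\le r$ has $c_L(\phi_L)\to\mu_{s(r)}$.*

*Proof.* Apply Lemma 12, with a sufficiently small tolerance, to an $(s(r),r+\epsilon)$-cover. Output $y_j$ when the index rule outputs $j$. Lemma 11 and (4) give the first claim. For the second, let $\epsilon$ tend to zero slowly with $L$ and use Theorem 9. ∎

Theorems 5, 9, and 13 together give the formula in the abstract.

They also settle the corresponding question for codebooks at small distortion. The Huffman code of $q$ has excess length at most $m\|p-q\|_1\le m\sqrt{2D(p\|q)}$ at $p$. So by Theorem 6, when $m\ge3$ and the allowed KL distortion is small enough, the Huffman codebook of the representative has optimal constant $\mu_m$. This equals the optimal constant for the representative itself, although many representatives share a codebook.

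### 5.3 A linear-time quantizer

Lemma 12 gives no efficient algorithm. We now lose a constant factor in exchange for one. Choosing among $m+1$ shifted grids is a standard device, used for rounding in [15]. The task here is to make the choice itself stable.

Fix $r>0$, set $K=m/(e^r-1)$, and define the grids
$$
\mathcal G_j=K^{-1}\Bigl(\mathbb Z+\frac j{m+1}\Bigr),\qquad j=0,\dots,m .
$$
Let $\beta\ge0$ be a smooth function with $\beta(0)=1$ that vanishes when $|x|\ge1/(3K(m+1))$. For offsets $o_j\in(0,1/2)$, use the scores
$$
f_j(p)=o_j-\sum_{i=1}^m\sum_{x\in\mathcal G_j}\beta(p_i-x).
$$
The *shifted-grid quantizer* picks $j$ by the index rule, raises each $p_i$ to the next larger point of $\mathcal G_j$, and normalizes. Each coordinate contributes at most one term to one score. The quantizer therefore needs $O(m)$ arithmetic operations, roundings, and evaluations of $\beta$.

**Theorem 14.** *The shifted-grid quantizer has KL distortion at most $r$. For almost every choice of offsets, $\limsup c_L\le5\sqrt{\ln m}+3$.*

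*Proof.* The raised coordinates sum to at most $1+m/K=e^r$. Hence $p_i/q_i\le e^r$ for all $i$, which bounds the distortion.

Some score receives no contribution and is positive, while $f_j<0$ if a coordinate lies on $\mathcal G_j$. So on the compact set where $j\in J(p)$, all coordinates stay a positive distance from $\mathcal G_j$. Since $\|p-p'\|_\infty\le n/L$, for large $L$ the output changes only if the index does. Almost all offsets give a nondegenerate system, so it remains to bound the perimeter in Lemma 11.

Fix $p$, let $Z\sim N(0,\Sigma(p))$, and put $Y_j=a_j+\langle\nabla f_j(p),Z\rangle$ for $j\in J(p)$, with $a$ arbitrary. The supports $I_j$ of the gradients are disjoint. Choose $j_0\in J(p)$ maximizing $p(I_j)$.

The cell of $j_0$ is an intersection of at most $m$ half-spaces. By Nazarov's bound [16], its Gaussian boundary area is at most $\sqrt{2\ln m}+2$. Now delete the score $j_0$, which can only enlarge the other walls. Let $v_j$ be the probability that $Y_j$ is largest among the remaining scores.

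Put $\sigma_j^2=\sum_ip_i(\partial_if_j)^2\ge\operatorname{Var}Y_j$. In (3) for the remaining scores, the coefficient of a wall is at most $(\sigma_i+\sigma_j)/\sqrt2$. Also, $\partial v_j/\partial a_j$ is $1/\sqrt2$ times the sum of the integrals over the walls of cell $j$. The remaining perimeter is therefore at most $\sum_{j\ne j_0}\sigma_j\,\partial v_j/\partial a_j$.

Suppose $\sigma_j>0$, and condition on $Z_i$ for all $i\notin I_j\cup I_{j_0}$. This fixes the competitors of $Y_j$. The conditional variance of $Y_j$ is
$$
\sigma_j^2-\frac{\bigl(\sum_ip_i\partial_if_j\bigr)^2}{p(I_j)+p(I_{j_0})}\ge\frac{\sigma_j^2}2,
$$
by Cauchy–Schwarz and the choice of $j_0$.

Let $\Phi$ be the standard normal distribution function and $\mathcal I=\Phi'\circ\Phi^{-1}$. The function $\mathcal I$ is concave and satisfies $\mathcal I(v)\le v\sqrt{2\ln(1/v)}$. Differentiating the conditional winning probability and applying Jensen's inequality gives $\sigma_j\,\partial v_j/\partial a_j\le\sqrt2\,\mathcal I(v_j)$. These terms sum to at most $\sqrt2\,m\,\mathcal I(1/m)\le2\sqrt{\ln m}$.

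Finally, $\sqrt2\bigl(\sqrt{2\ln m}+2+2\sqrt{\ln m}\bigr)\le5\sqrt{\ln m}+3$. ∎

## 6 Comparison with ELQ, KLQ, and Huffman Coding

The codebook of [1] consists of the points $\alpha\mathbf 1+\delta w$ with $w\in\mathbb Z_{\ge0}^m$ and $\sum_iw_i=km$. Here $k\ge1$ and $\alpha=1/m-k\delta\in(0,\delta]$. ELQ minimizes the Euclidean distance over this codebook, and KLQ minimizes $D(p\|q)$.

Let $\mu_{N,b}$ be the expected sum of the $b$ largest of $g_1,\dots,g_N$.

**Proposition 15.** *For $m\ge3$ and any fixed parameters, both ELQ and KLQ satisfy*
$$
\liminf_{L\to\infty} c_L\ge\mu_{m-1,\lfloor m/2\rfloor}\ge\frac{\lfloor(m-1)/2\rfloor}{\sqrt\pi}.
$$
*For $m=3\cdot2^j$, the rule that outputs a Huffman code of the type satisfies $\liminf c_L\ge\mu_{m,m/3}\ge m/(3\sqrt\pi)$.*

*Proof.* At a coordinate with $p_i=x>0$, raising $w_i$ from $w-1$ to $w$ changes the objective by
$$
\iota(x,w)=2\delta\bigl(\alpha+\delta(w-\tfrac12)-x\bigr)
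\quad\text{or}\quad
\iota(x,w)=-x\ln\frac{\alpha+\delta w}{\alpha+\delta(w-1)},
$$
for squared distance and KL divergence, respectively. Both expressions increase strictly in $w$ and decrease strictly in $x$. So each quantizer selects the $km$ smallest increments.

Put $b=\lfloor m/2\rfloor$ and $w^*=k+m-1-b$. Choose $\theta=(x,\dots,x,x')\in\Delta^\circ$ with $\iota(x,k)=\iota(x',w^*+\frac12)$. For ELQ this requires $x'-x=\delta(m-b-\frac12)\in(0,1)$. For KLQ it prescribes a positive ratio $x'/x$. In both cases such a $\theta$ exists.

At $\theta$, exactly $(m-1)(k-1)+w^*=km-b$ increments lie below $\iota(x,k)$, and exactly $m-1$ equal it. Near $\theta$, the output therefore records which $b$ of $p_1,\dots,p_{m-1}$ are largest.

Apply Lemma 7 with $\theta_L=\theta$. The matrix $B_L$ is scalar on $\mathbf 1^\perp$ and has $\mathbf 1$ as an eigenvector, so it preserves the order of coordinates. The limit thus partitions $\mathbb R^{m-1}$ by the set $R$ of the $b$ largest coordinates. The inward normals of cell $R$ are $(e_i-e_l)/\sqrt2$ with $i\in R$ and $l\notin R$. Integrating the sum of the coordinates in $R$ by parts, as in (1), gives $\sqrt2\operatorname{Per}=\mu_{m-1,b}$.

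For Huffman coding, take $\theta=p_u$. Near this point, the code gives the shorter of two lengths to the $m/3$ largest coordinates. The same calculation gives $\mu_{m,m/3}$.

The explicit bounds follow by taking the larger member of each of several disjoint pairs, since $\mu_2=1/\sqrt\pi$. ∎

The simulations in [1] use $m=20$ and $\alpha=\delta=1/40$, for which KLQ has worst-case distortion $\ln(40/21)$. Both lattice quantizers then have constant at least $\mu_{19,10}\approx7.26$. The optimum at that distortion is $\mu_{11}\approx1.59$. These are limiting values as $L\to\infty$. The lattice bound concerns the representative, not the Huffman codebook built from it.

## 7 Conclusion

For a fixed alphabet and $1\ll n\ll L$, the optimal worst-source stability of a deterministic rule depends only on the number of cells forced to meet. For KL distortion this number is $\lceil me^{-r}\rceil$, so the optimal constant is a step function of the distortion. ELQ and KLQ exceed it by a factor $\Omega(m/\sqrt{\ln m})$.

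Our proofs give no convergence rate in $L$, and they do not cover bounded $n$ or $n$ proportional to $L$. The exact value of $s_{\rm cb}(r)$ for general $r$ also remains open.

## Appendix A. Proof of Lemma 7

Put $\tau=\sqrt{n/M}$ and $\Lambda=c/\sqrt\pi$, so that $U(\phi_L,\theta_L)/\tau\to\Lambda$. Let $w_L(x)$ be the output on the length-$L$ type with counts $\lfloor L\bar\theta_L+\sqrt MB_Lx\rfloor$, with the same convention for invalid counts. Let $X,Y$ be independent standard Gaussian vectors in $\mathbb R^{m-1}$.

*Step 1 (Gaussian comparison).* The retained counts $S$ and deleted counts $T$ are independent multinomial vectors. Add independent uniform points of $[0,1)^{m-1}$ to $S$ and to $S+T$. The resulting pair has density
$$
\Pr[S=\lfloor a\rfloor]\;\Pr[T=\lfloor a+b\rfloor-\lfloor a\rfloor]
$$
at $(a,a+b)$. Write $a=M\bar\theta_L+\sqrt MB_Lx$ and $b=n\bar\theta_L+\sqrt nB_Ly$. The two outputs are then $u_L(x)$ and $w_L(x+\tau y)$.

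Both $M$ and $n$ tend to infinity, and $\theta$ is interior. By Stirling's formula, the density in the variables $(x,y)$ is $1+o(1)$ times the standard Gaussian density, uniformly on bounded sets. Hence $\gamma(u_L=j)-\Pr[\phi_L(p')=j]\to0$. Moreover, for every $R$,
$$
\limsup_L\ \tau^{-1}\Pr[u_L(X)\ne w_L(X+\tau Y),\ |X|,|Y|\le R]\le\Lambda. \tag{5}
$$

*Step 2 (longer displacements).* Fix $R\ge1$ and $0<t\le1/R$, and put $t_L=2\tau\lfloor t/(2\tau)\rfloor$. If $u_L(x)\ne u_L(x+t_Ly)$, then two consecutive terms differ in
$$
u_L(x),\ w_L(x+\tau y),\ u_L(x+2\tau y),\ \dots,\ u_L(x+t_Ly).
$$
Each of these $t_L/\tau$ comparisons is the one in (5), evaluated at a point $(x+2j\tau y,\pm y)$. This substitution preserves Lebesgue measure. For $|x|,|y|\le R$, it keeps both arguments within radius $R+1$ and changes the Gaussian density by a factor of at most $e^{2tR^2}$. Therefore
$$
\limsup_L\Pr[u_L(X)\ne u_L(X+t_LY),\ |X|,|Y|\le R]\le te^{2tR^2}\Lambda. \tag{6}
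$$

*Step 3 (compactness).* Let $\chi_L$ be the indicator of $\{u_L=j\}$, and define
$$
\chi_L^t(x)=\mathbb E[\chi_L(x+t_LY)\mid |Y|\le R].
$$
By (6), the $L^1$ distance between $\chi_L$ and $\chi_L^t$ on the ball of radius $R$ has upper limit $O_R(t)$. For fixed $t$, the functions $\chi_L^t$ are uniformly bounded and equicontinuous for large $L$, because their convolution kernels converge in $L^1$.

Since $t$ can be arbitrarily small, $(\chi_L)$ is precompact in $L^1$ on each ball. A diagonal subsequence of $u_L$ thus converges in measure to some $u$. Translation is continuous in $L^1_{\rm loc}$, so (6) holds with $u$ and $t$ in place of $u_L$ and $t_L$.

*Step 4 (perimeter).* Let $\chi_j$ be the indicator of $\Omega_j=\{u=j\}$. We have shown that
$$
\frac12\sum_j\int_{|y|\le R}\int_{|x|<R}\frac{|\chi_j(x+ty)-\chi_j(x)|}{t}\,d\gamma(x)\,d\gamma(y)\le e^{2tR^2}\Lambda .
$$
As $t\to0$, the signed difference quotients converge as distributions to $\partial_y\chi_j$. By lower semicontinuity of total variation and Fatou's lemma, we may replace the inner integral by the Gaussian-weighted total variation of $\partial_y\chi_j$ on the open ball, and the right side by $\Lambda$.

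This variation is finite for almost every $y$, and hence for a basis of directions. So $\Omega_j$ has locally finite perimeter. The measure $|\partial_y\chi_j|$ is then $|\langle y,\nu\rangle|$ times area on the reduced boundary, where $\nu$ is the unit normal. Let $R\to\infty$ and use $\mathbb E|\langle Y,\nu\rangle|=\sqrt{2/\pi}$. This gives $\sqrt{2/\pi}\operatorname{Per}(\Omega)\le\Lambda$. ∎

## Appendix B. Proof of Lemma 11

We use the Berry–Esseen theorem for convex sets [17]. Consider the normalized sum of $M$ i.i.d. centered vectors $X_i\in\mathbb R^e$ with identity covariance. The probability that it lies in any given convex set differs from the standard Gaussian probability by $O(e^{1/4}\,\mathbb E|X_1|^3/\sqrt M)$.

By compactness, it suffices to consider sources $\theta_L\to\theta\in\Delta$. Put $J=J(\theta)$. Except with probability $O(1/L)$, both $p$ and $p'$ lie in a fixed neighborhood of $\theta$ where all maximizers belong to $J$. If $|J|=1$, this finishes the proof. Otherwise, write $F=F_J$, $A=\nabla F(\theta_L)$, and $G_L=G_J(\theta_L)$. Then $G_L$ converges to the positive definite operator $G_J(\theta)$.

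*Step 1 (linearization).* Let $S,T\in\mathbb R^m$ now be the centered retained and deleted counts. Then $p'=\theta_L+S/M$ and $p=\theta_L+(S+T)/L$. Define
$$
a_L=\frac{LF(\theta_L)}{\sqrt M},\qquad W=a_L+\frac{AS}{\sqrt M},\qquad V=\frac{AT}{\sqrt M}.
$$
By Taylor's theorem, $LF(p')/\sqrt M$ and $LF(p)/\sqrt M$ are within $\zeta Z$ of $W$ and $W+V$, respectively, where
$$
Z=1+\frac{|S|^2}L+\frac{|T|^2}n,\qquad\zeta=C\Bigl(\frac nL+\frac1{\sqrt L}\Bigr)=o\Bigl(\sqrt{n/L}\Bigr)
$$
and $C$ depends only on the scores. The error can change the winner at $p'$ only if $|W_i-W_j|\le2\zeta Z$ for some $i\ne j$.

Split the retained sample into halves, so that $S=S_1+S_2$. Then $Z\le\max(Z_1,Z_2)$, where $Z_l=1+4|S_l|^2/L+|T|^2/n$ has bounded mean. Condition on $(S_l,T)$. The other half contributes to $W_i-W_j$ a normalized sum of bounded i.i.d. variables whose variance is bounded below. Berry–Esseen gives
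$$
\Pr[|W_i-W_j|\le2\zeta Z_l]=O(\zeta\,\mathbb EZ_l+L^{-1/2})=O(\zeta).
$$
The same argument applies to $W+V$. Hence
$$
U\le\Pr[\arg\max W\ne\arg\max(W+V)]+o\bigl(\sqrt{n/L}\bigr).
$$

*Step 2 (crossing a wall).* Given $T$, the last event is a disjoint union of at most $|J|^2$ convex sets in $W$. We may therefore replace $W$ by a $N(a_L,G_L)$ vector independent of $T$, at a cost of $O(L^{-1/2})$.

The event requires the segment from $W$ to $W+V$ to meet a wall. Its conditional probability is at most
$$
\sum_{i<j}|\langle V,\nu_{ij}\rangle|\int_0^1\!\!\int_{\Gamma_{ij}}\gamma_{G_L}(w-tV-a_L)\,dw\,dt .
$$
The integral of $|\nabla\gamma_{G_L}|$ over a hyperplane is uniformly bounded. Dropping $tV$ thus changes this expression by $O(|V|^2)$, which has mean $O(n/L)$.

Finally, the central limit theorem and uniform integrability give
$$
\mathbb E|\langle V,\nu_{ij}\rangle|=(1+o(1))\sqrt{\frac{2n}{\pi L}}\sqrt{\langle\nu_{ij},G_L\nu_{ij}\rangle}.
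$$
By (3), $\sqrt{\pi L/n}\,U\le\sqrt2\operatorname{Per}^*(G_L)+o(1)$. Continuity of $\operatorname{Per}^*$ completes the proof. ∎

## References

[1] H. Luo, R. Gabrys, and F. Farnoud, "Quantization and codebook stability of Euclidean and KL lattice quantizers," arXiv:2611.33811, 2026.

[2] A. Montanari and E. Mossel, "Smooth compression, Gallager bound and nonlinear sparse-graph codes," in *Proc. ISIT*, 2008.

[3] H. Luo and F. Farnoud, "Improving smoothness in Huffman coding: Canonical and pre-allocated variations," in *Proc. ITW*, 2025.

[4] H. Luo, Y. Li, F. Farnoud, and R. Gabrys, "Covering codes with low KL distortion for smooth compression," in *Proc. ISIT*, 2026.

[5] Y. A. Reznik, "An algorithm for quantization of discrete probability distributions," in *Proc. DCC*, 2011.

[6] Z. Chase, S. Moran, and A. Yehudayoff, "Replicability and stability in learning," arXiv:2304.03757, 2023.

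[7] P. Dixon, A. Pavan, J. Vander Woude, and N. V. Vinodchandran, "List and certificate complexities in replicable learning," in *Proc. NeurIPS*, 2023.

[8] A. Blondal, H. Hatami, P. Hatami, C. Lalov, and S. Tretiak, "Simplicial covering dimension of extremal concept classes," arXiv:2511.11819, 2025.

[9] M. Chen, A. Bastan, A. Pavan, and N. V. Vinodchandran, "The price of list replicability: Tight bounds for bias estimation," arXiv:2611.04532, 2026.

[10] E. Milman and J. Neeman, "The Gaussian double-bubble and multi-bubble conjectures," *Annals of Mathematics*, vol. 195, 2022.

[11] M. Novaga and L. Song, "Asymptotic isoperimetry for parallelohedra," arXiv:2611.34898, 2026.

[12] S. Esedoḡlu and F. Otto, "Threshold dynamics for networks with arbitrary surface tensions," *Communications on Pure and Applied Mathematics*, vol. 68, 2015.

[13] M. Tsukamoto, "Macroscopic dimension of the $\ell^p$-ball with respect to the $\ell^q$-norm," *Journal of Mathematics of Kyoto University*, vol. 48, 2008.

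[14] R. N. Karasev, "A topological central point theorem," *Topology and its Applications*, vol. 159, 2012.

[15] W. M. Hoza and A. R. Klivans, "Preserving randomness for adaptive algorithms," in *Proc. RANDOM*, 2018.

[16] A. R. Klivans, R. O'Donnell, and R. A. Servedio, "Learning geometric concepts via Gaussian surface area," in *Proc. FOCS*, 2008.

[17] V. Bentkus, "On the dependence of the Berry–Esseen bound on dimension," *Journal of Statistical Planning and Inference*, vol. 113, 2003.
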